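# From partitions to hierarchies: the price of nesting well-connected communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities are often detected at several resolutions and presented as a hierarchy. At a single resolution, the Leiden algorithm converges to communities that are both well separated and well connected. We ask whether these guarantees can hold at all levels of a hierarchy. We show that they cannot, whichever algorithm is used, and we determine how much they must be weakened. For two nested partitions of a network with $n$ nodes, the worst-case loss is a factor $\Theta(\sqrt n)$, even for unweighted networks. For a full hierarchy of a weighted network, a loss of order $n/\log n$ may be unavoidable. We then introduce an algorithm that attains all guarantees at all resolutions with a loss of $n^{1+o(1)}$. In particular, every network has a hierarchy in which, at each resolution $\gamma$, the density between any two communities is at most $\gamma$ and each community has edge expansion at least $\gamma/n^{o(1)}$. Average linkage may miss this bound by a polynomial factor.

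## I. Introduction

Many networks have community structure at more than one scale. The scale is commonly selected by a resolution parameter $\gamma>0$. In the Constant Potts Model (CPM) [1], the quality of a partition is

$$\mathcal H_\gamma=\sum_c\left[e_c-\gamma\binom{n_c}{2}\right],\tag{1}$$

where community $c$ has $n_c$ nodes and internal edge weight $e_c$. Modularity [2] takes the same form when nodes are weighted by their degree.

Traag, Waltman and van Eck [3] proved six guarantees for their Leiden algorithm. Two of these give $\gamma$ its meaning. A partition is *$\gamma$-separated* if the density between any two communities is at most $\gamma$. It is *uniformly $\gamma$-dense* if, however a community is cut in two, the density between the parts is at least $\gamma$. Both follow from the strongest guarantee, *subset optimality*: moving a subset of a community never increases the quality.

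These guarantees concern one partition. Applications often need several, with the fine communities nested in the coarse ones. Classifications of science are built by aggregating fine communities [4], and text retrieval systems subdivide Leiden communities recursively [5]. Can each level of a hierarchy satisfy the guarantees at its own resolution?

To our knowledge, this question has not been studied. The *price of hierarchy* has been analysed for objective values in metric clustering, where it is a constant for the radius and the diameter [6, 7]. Small families of partitions that approximately optimise CPM at all resolutions are known [8], but they need not be nested. The closest result is the cut clustering of Flake, Tarjan and Tsioutsiouliklis [9, 10]. It gives nested communities with large expansion, but these may violate $\gamma$-separation by a factor of order $n$.

We show that nesting forces communities to be badly connected (Section II). We then introduce an algorithm whose loss matches our lower bound up to a factor $n^{o(1)}$ (Section III), and we compare it with existing approaches (Section IV). The main text explains the ideas for CPM. The appendices contain the precise statements and proofs, and also cover modularity.

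## II. Hierarchies of communities

A *hierarchy* assigns a partition to each resolution in some set, such that higher resolutions give refinements of lower ones.

To measure how far a partition is from the guarantees, we count the edges that tie a subset to its own community $\alpha$ times. If this is enough to make every move unprofitable, the partition is *subset optimal with loss $\alpha$*. Such a partition is $\gamma$-separated and uniformly $(\gamma/\alpha)$-dense. A loss of $1$ is ordinary subset optimality.

### A. Badly connected communities

Consider a clique of about $n$ nodes, a node $v$ that is linked to $\sqrt n$ members of the clique, and a node $p$ that is linked only to $v$. At resolution $1/5$, node $v$ has far too few links to belong to the clique. Separation then forces $v$ and $p$ to form a community. At a resolution of order $1/\sqrt n$, separation forces this community to merge with the clique. Node $p$ is now tied to its community by one edge, while the resolution asks for order $\sqrt n$ edges.

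Without nesting, node $v$ would simply leave node $p$ behind. With nesting, a loss of order $\sqrt n$ is unavoidable. For two resolutions, this is the worst that can happen (Appendix D).

More levels aggravate the problem. Once $p$ is bound to $v$, the two cannot join the clique until the resolution has dropped considerably. During this delay, a second neighbour with a weaker link may become bound to $v$. This causes a further delay, and so on. With $k$ resolutions, the loss is of order at least $n^{1-1/k}/k$. With about $\ln n$ resolutions, it is of order at least $n/\log n$ (Appendix B).

## III. Regrafting algorithm

The example shows that a merge at a high resolution may do its damage at a much lower one. Our algorithm therefore optimises all levels together. It maintains a dendrogram in which each merge has a level, with higher levels corresponding to higher resolutions. It uses three operations: (1) raising the merges in a branch to a higher level, (2) moving a community next to another community and (3) splitting a community along a cut.

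An operation is performed if it sufficiently increases a quality function for dendrograms. An edge earns a reward that grows with the level at which its endpoints are merged, and that is *inversely proportional* to the size of that merge. A community of size $x$ pays a penalty proportional to $x\log x$.

The inverse proportionality is the main idea. Suppose that two communities are too densely linked. Moving the smaller one may detach it from all the coarser communities that contain it. In terms of edge weight, this may cost about $n$ times more than it gains. Dividing by the size turns weights into densities, which reduces this factor to $\log n$. A mild preference for higher levels then makes the move profitable. Because the preference is mild, it remains profitable to split a badly connected community, even when this also cuts many finer communities.

Several ingredients have been used before. Weighting an edge by the size of its merge, and restricting a tree to the two sides of a cut, come from Dasgupta's work on hierarchical clustering [11]. The second operation is the prune-and-regraft move of phylogenetics. The function $x\log x$ is familiar from the analysis of recursive cutting [12], and balancing the number of levels against the loss per level is familiar from expander hierarchies [13].

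### A. Guarantees

For a factor $\beta=\exp(O(\sqrt{\log n\log\log n}))$, the algorithm guarantees at every resolution $\gamma$ that:

1. All communities are $\gamma$-separated.
2. All communities have edge expansion at least $\gamma/\beta$. That is, a set of $s$ nodes forming at most half of a community is tied to the rest of it by a weight of at least $\gamma s/\beta$.
3. The partition is subset optimal with loss $\beta n$.

The running time is polynomial if the edge weights are within a polynomial factor of each other. We prove these statements in Appendix C. Table I summarises the resulting prices.

**Table I.** Worst-case loss needed to combine each guarantee of [3] with $\gamma$-separation in a hierarchy of a weighted network.

| Provided by Leiden | Guarantee | Two resolutions | All resolutions |
|---|---|---|---|
| Each iteration | $\gamma$-connectivity | $1$ | $1$ |
| Stable iteration | Node optimality | $\Theta(\sqrt n)$ | $n^{1\pm o(1)}$ |
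| | Subpartition $\gamma$-density | $\Theta(\sqrt n)$ | $n^{1\pm o(1)}$ |
| Asymptotically | Uniform $\gamma$-density | $\Theta(\sqrt n)$ | $n^{1\pm o(1)}$ |
| | Subset optimality | $\Theta(\sqrt n)$ | $n^{1\pm o(1)}$ |

## IV. Comparison with other approaches

### A. Average linkage

Average linkage repeatedly merges the two communities with the highest density between them. If it is stopped when no density exceeds $\gamma$, the result is $\gamma$-separated. Each community has been assembled by merges of density at least $\gamma$, which is the definition of $\gamma$-connectivity. This proves the first row of Table I.

For any cut of such a community, the first merge across the cut contributes a weight of at least $\gamma$. The loss in uniform density is therefore at most $n^2/4$. One might hope that average linkage in fact attains the optimal exponent. It does not: its loss may be of order $n^{1.1}$ or more (Appendix E).

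### B. Cut clustering and expander decompositions

Cut clustering [9, 10] gives nested communities with expansion at least $\gamma$. Its separation guarantee is that the weight leaving a community $C$ is at most $\gamma(n-|C|)$. This says little about small communities. On a cycle, the method returns singletons for every $\gamma>2/(n-1)$, although adjacent singletons have density $1$.

Expander decompositions and hierarchies [12, 13] limit the total weight between communities. This allows individual pairs to be densely linked. Our algorithm separates every pair at every resolution, at the cost of a factor $n^{o(1)}$ in expansion.

## V. Discussion

Of the six guarantees of the Leiden algorithm, the two that hold after each iteration can be nested for free. Each of the other four conflicts with separation in a hierarchy, and all four have essentially the same price. A method that returns nested partitions therefore cannot promise the full Leiden guarantees at each level. If connectivity is measured by expansion instead of density, the conflict almost disappears.

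Our bounds concern the worst case, and we have not evaluated the algorithm experimentally. They leave a factor $n^{o(1)}$ undetermined. The exact exponent also remains open for a fixed number $k\ge3$ of resolutions, and for full hierarchies of simple unweighted graphs.

## Appendix A: Notation and pseudo-code

Let $G$ be an undirected graph on a set $V$ of $n\ge2$ nodes, with non-negative edge weights $w_{uv}$ that are not all zero. Let $m$ be the total weight and $w_{\min}$ the smallest positive weight. Each node has a size $\|v\|\ge1$. We write $\|S\|=\sum_{v\in S}\|v\|$ and $N=\|V\|$. For disjoint sets $S$ and $T$, the weight between them is $E(S,T)$, and the density is $d(S,T)=E(S,T)/(\|S\|\|T\|)$.

The quality $\mathcal H_\gamma$ is given by Eq. (1), with sizes in place of numbers of nodes. Moving a subset $S$ of a community $C$ to another, possibly empty, community $D$ changes it by

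$$\bigl[E(S,D)-\gamma\|S\|\|D\|\bigr]-\bigl[E(S,C-S)-\gamma\|S\|\|C-S\|\bigr].$$

For CPM, all sizes are $1$ and $N=n$. For modularity, we discard isolated nodes, let $\|v\|$ be the degree of $v$ divided by the minimum degree, and rescale $\gamma$. Our upper bounds hold for arbitrary sizes, in terms of $N$. Our lower bounds use unit sizes. They apply to modularity after self-loops have been added to equalise the degrees.

**Definition 1.** Let $\alpha\ge1$. A partition $\mathcal P$ is *subset optimal with loss $\alpha$* at resolution $\gamma$ if

$$E(S,D)-\gamma\|S\|\|D\|\le\alpha E(S,C-S)-\gamma\|S\|\|C-S\|\tag{A1}$$

for all $S\subseteq C\in\mathcal P$ and all $D\in\mathcal P\setminus\{C\}$ or $D=\emptyset$.

Taking $S=C$ gives $\gamma$-separation. Restricting $S$ to single nodes defines node optimality with loss $\alpha$. Taking $D=\emptyset$ gives uniform $(\gamma/\alpha)$-density, which implies subpartition $(\gamma/\alpha)$-density [3, Appendix D]. This is what we mean by a loss of $\alpha$ for these two properties. Together with $\gamma$-separation, each of the last four guarantees in Table I implies the following weak property.

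**Definition 2.** A partition $\mathcal P$ is *$(\gamma,\alpha)$-admissible* if it is $\gamma$-separated and

$$\alpha E(v,C-v)\ge\gamma\|v\|\|C-v\|\quad\text{for all }v\in C\in\mathcal P.\tag{A2}$$

To establish the last four rows of Table I, it therefore suffices to prove lower bounds for admissibility and upper bounds for subset optimality.

We next define the objects on which the algorithm works.

**Definition 3.** A *dendrogram* is a rooted binary tree with leaf set $V$. Its vertices are called *branches* and are identified with their sets of leaves. Internal vertices are called *merges*. Each merge $B$ has a level $\ell(B)\in\{0,1,2,\dots\}$, leaves have level $\infty$, and levels never decrease away from the root.

We write $e(B)$ for the weight between the two children of a merge $B$, and $u\vee v$ for the smallest branch containing $u$ and $v$. The maximal branches of level at least $j$ form a partition $\mathcal Q_j$. Nodes $u$ and $v$ are in the same community of $\mathcal Q_j$ exactly if $\ell(u\vee v)\ge j$. Hence, $\mathcal Q_{j+1}$ refines $\mathcal Q_j$.

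We use the parameters

$$\Lambda=\lceil\log_2N\rceil+2,\quad R=4\Lambda,\quad q=\Bigl\lceil\sqrt{\log_RN}\Bigr\rceil,\quad K=R^q,\quad\tau_j=\tau_0K^j,$$

with $\tau_0$ chosen such that $32\Lambda\tau_1=w_{\min}/N^2$. Note that $K\ge R$ and $K^q\ge N$. Let $g(x)=x\log_2x$ and

$$F(\mathcal Q)=\sum_{C\in\mathcal Q}g(\|C\|)-\sum_{v\in V}g(\|v\|).$$

The quality of a dendrogram is

$$\Phi=\sum_{\{u,v\},\,u\ne v}\frac{w_{uv}\,R^{\ell(u\vee v)}}{\|u\vee v\|}-\sum_{j\ge1}R^j\tau_jF(\mathcal Q_j).\tag{A3}$$

We call the first sum the *reward* and the second the *penalty*. The penalty is finite because $F$ vanishes on the singleton partition.

For $j\ge1$, the three operations are as follows.

- $\mathrm{Raise}(A,j)$, for a branch $A$, gives level $j$ to every merge $B\subseteq A$ with $\ell(B)<j$.
- $\mathrm{Move}(U,W,j)$, for distinct $U,W\in\mathcal Q_j$, detaches $U$ and lets its sibling replace their parent. It then replaces $W$ by a new merge of level $j$ with children $U$ and $W$.
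- $\mathrm{Split}(C,S,j)$, for $\emptyset\ne S\subsetneq C\in\mathcal Q_j$, replaces $C$ by a merge of level $j-1$. The children of this merge are the restrictions of the branch $C$ to $S$ and to $C-S$. A restriction deletes the other leaves and suppresses merges with fewer than two non-empty children. The remaining merges keep their levels.

Each operation yields a dendrogram. We call an operation *improving* if it increases $\Phi$ by at least $\tau_0$.

We use one external result. For a graph with edge weights and node sizes, the algorithm of Leighton and Rao [14] finds in polynomial time a cut $(S,T)$ for which $E(S,T)/\min(\|S\|,\|T\|)$ is within a factor $\rho=O(\log n)$ of the minimum. We write $\mathrm{SparseCut}(C)$ for the smaller side of this cut in the subgraph induced by $C$.

**Algorithm A.1. Regrafting algorithm.**

```
start from any dendrogram in which all merges have level 0
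while one of these operations is improving for some j ≥ 1:
        Raise(A, j)                 A a branch
        Move(U, W, j)               U, W distinct in Q_j
        Split(C, SparseCut(C), j)   C in Q_j, with two or more nodes
    perform such an operation
return  P_γ = Q_j                   if 32Λτ_j ≤ γ < 32Λτ_(j+1), j ≥ 1
        P_γ = connected components  if γ < 32Λτ_1
```

## Appendix B: Badly connected communities in hierarchies

In this appendix, we provide the details of the examples in Section II A. We start with two resolutions.

**Theorem 1.** For each $n\ge6$, there are a simple unweighted graph on $n$ nodes and resolutions $\gamma_1>\gamma_2$ with the following property. If $\mathcal P_1$ refines $\mathcal P_2$ and each $\mathcal P_j$ is $(\gamma_j,\alpha)$-admissible, then $\alpha\ge\sqrt{n-2}/5$.

*Proof.* Let $M=n-2$ and $s=\lfloor\sqrt M\rfloor\ge\frac23\sqrt M$. Take a clique $Y$ on $M$ nodes, a node $v$ adjacent to $s$ nodes of $Y$, and a node $p$ adjacent only to $v$. Let $\gamma_1=1/5$ and $\gamma_2=s/(3M)$. Assume that $\alpha<\sqrt M/5$.

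Only two nodes lie outside $Y$, so two communities that both meet $Y$ have density at least $1/4$. Hence, $Y$ lies in one community $C\in\mathcal P_1$. Eq. (A2) excludes $p\in C$, because $\alpha<M/5$. It then excludes $v\in C$, because $\alpha s<M/5$. Separation now gives $\mathcal P_1=\{Y,\{v,p\}\}$.

These two communities have density $s/(2M)>\gamma_2$, so $\mathcal P_2=\{V\}$. Eq. (A2) for node $p$ gives $\alpha\ge\gamma_2(M+1)>s/3>\sqrt M/5$, a contradiction. ∎

With more resolutions, the argument can be repeated.

**Theorem 2.** For all $n>k\ge2$, there are a weighted graph on $n$ nodes and resolutions $\gamma_1>\dots>\gamma_k$ with the following property. If $\mathcal P_1,\dots,\mathcal P_k$ is a hierarchy and each $\mathcal P_j$ is $(\gamma_j,\alpha)$-admissible, then

$$\alpha>\frac{(n-k)^{1-1/k}}{2k}.$$

In particular, $k=\lceil\ln n\rceil$ gives $\alpha=\Omega(n/\log n)$.

*Proof.* Let $M=n-k$, $\alpha_0=M^{1-1/k}/(2k)$ and $\gamma_j=2\alpha_0(\alpha_0k/M)^{j-1}$. The resolutions decrease, and $\gamma_k=2^{1-k}/k$.

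The graph has a clique $Y$ on $M$ nodes, with edges of weight $2\gamma_1n^2$. A node $v$ is linked with weight $1$ to each node of $Y$. For $i=1,\dots,k-1$, a node $p_i$ is linked only to $v$, with weight $w_i=k\gamma_i$. Note that $\alpha_0w_i=M\gamma_{i+1}$.

Assume that $\alpha\le\alpha_0$. In each $\mathcal P_j$, separation puts $Y$ in a single community $C_j$. By Eq. (A2), each $p_i$ is either alone or in the community of $v$. Furthermore,

$$p_i\notin C_j\quad\text{for }j\le i+1.\tag{B1}$$

Otherwise $C_j$ would also contain $v$, and Eq. (A2) would give $M\gamma_{i+1}\ge\alpha w_i\ge\gamma_j(M+1)$.

We show by induction that $v\notin C_j$ for all $j$. If $v\in C_1$, then $C_1=Y\cup\{v\}$ by Eq. (B1). Eq. (A2) then gives $\alpha M\ge\gamma_1M=2\alpha_0M$, which is false.

Now suppose that $v\notin C_j$ for some $j<k$, and let $X\in\mathcal P_j$ contain $v$. If $p_j\notin X$, then $p_j$ is alone and $d(p_j,X)\ge w_j/(k-1)>\gamma_j$. Separation therefore gives $p_j\in X$. By nesting, $v$ and $p_j$ are also together in $\mathcal P_{j+1}$, and Eq. (B1) gives $v\notin C_{j+1}$.

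It follows that $C_k=Y$. The community $X$ of $v$ in $\mathcal P_k$ has at most $k$ nodes, so $d(X,Y)\ge1/k>\gamma_k$. This contradicts separation. ∎

## Appendix C: Guarantees of the regrafting algorithm

We first show that the algorithm terminates. We then derive separation and expansion from the absence of improving operations. Finally, we combine these two properties to control the moves of all subsets.

We need two facts about the penalty. Joining two communities of sizes $x$ and $y$ increases $F$ by

$$\delta(x,y)=x\log_2(1+y/x)+y\log_2(1+x/y).$$

This quantity satisfies

$$2\min(x,y)\le\delta(x,y)\le\Lambda x.\tag{C1}$$

The lower bound holds because the binary entropy of $t$ is at least $2\min(t,1-t)$. The upper bound holds because the two terms are at most $x\log_2N$ and $x\log_2e$.

Next, suppose that an operation changes only $\mathcal Q_1,\dots,\mathcal Q_j$, and that it increases each $F(\mathcal Q_i)$ by at most $\Lambda x$, where $x\ge1$. Since $\sum_{i=0}^jR^i\tau_i\le2R^j\tau_j$, the penalty increases by at most

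$$2R^j\Lambda\tau_jx-\tau_0.\tag{C2}$$

### 1. Termination

**Lemma 3.** The algorithm performs at most $(m/\tau_0)^2$ operations. It can be implemented in time polynomial in $N$, $m/w_{\min}$ and the length of the input.

*Proof.* Initially $\Phi\ge0$, and $\Phi$ only increases. If the highest level of a merge is $i\ge1$, then $F(\mathcal Q_i)\ge2$ and $\Phi\le R^i(m/2-2\tau_i)$. Every dendrogram with $\Phi\ge0$ therefore has $\tau_i\le m$ and $R^i\le K^i\le m/\tau_0$. These inequalities also hold if $i=0$. Hence, $\Phi\le m^2/\tau_0$, which bounds the number of operations.

For the same reason, only levels with $\tau_j\le m$ need to be examined. Each step thus has polynomially many candidate operations. In finite precision, it suffices to compute gains to within $\tau_0/4$ and to accept computed gains of at least $3\tau_0/4$. No improving operation is then missed, and the bound on the number of operations doubles. ∎

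### 2. Separation and expansion

The first operation limits the weight that is merged at low levels.

**Lemma 4.** If $\mathrm{Raise}(A,j)$ is not improving, then

$$\sum_{B\subseteq A,\ \ell(B)<j}\frac{e(B)}{\|B\|}\le4\Lambda\tau_j\|A\|.$$

*Proof.* Let $\sigma$ denote the sum. The operation increases the reward by at least $(R^j-R^{j-1})\sigma\ge R^j\sigma/2$. It changes $\mathcal Q_i$ only if $\ell(A)<i\le j$. In that case, it joins the communities inside $A$, which increases $F(\mathcal Q_i)$ by at most $g(\|A\|)\le\Lambda\|A\|$. By Eq. (C2), $\Phi$ increases by at least $R^j(\sigma/2-2\Lambda\tau_j\|A\|)+\tau_0$. The result follows. ∎

The next lemma is the central step. It applies to all pairs of communities, however far apart they are in the dendrogram.

**Lemma 5.** Let $j\ge1$. If no operation $\mathrm{Raise}(\cdot,j)$ or $\mathrm{Move}(\cdot,\cdot,j)$ is improving, then $d(U,W)\le16\Lambda\tau_j$ for all distinct $U,W\in\mathcal Q_j$.

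*Proof.* Choose $U,W\in\mathcal Q_j$ with the highest density $d^*=d(U,W)$, labelled such that $\|U\|\le\|W\|$. We evaluate $\mathrm{Move}(U,W,j)$. Edges inside $U$ keep their reward. There are three other contributions.

*Edges with one endpoint in $U$.* For a merge $B\supsetneq U$ in the original dendrogram, let $Z_B$ be the child that does not contain $U$. We have $\ell(B)\le j-1$, so $Z_B$ is a union of communities of $\mathcal Q_j$. Hence, $E(U,Z_B)\le d^*\|U\|\|Z_B\|$. These merges form a chain, so

$$\sum_{B\supsetneq U}\frac{\|Z_B\|}{\|B\|}\le\sum_{B\supsetneq U}\ln\frac{\|B\|}{\|B\|-\|Z_B\|}=\ln\frac N{\|U\|}\le\Lambda.$$

Before the move, the reward of these edges is therefore at most $R^{j-1}\Lambda d^*\|U\|=R^jd^*\|U\|/4$. After the move, the edges between $U$ and $W$ alone earn

$$R^j\frac{d^*\|U\|\|W\|}{\|U\|+\|W\|}\ge\frac{R^jd^*\|U\|}2.$$

The gain is at least $R^jd^*\|U\|/4$.

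*Edges with no endpoint in $U$.* The merge of such an edge survives and keeps its level. It grows only if it strictly contains $W$ and did not contain $U$. Let $\mathcal B$ be the chain of these merges. Each has level at most $j-1$ and grows by $\|U\|$. The reward therefore decreases by at most

$$R^{j-1}\|U\|\sum_{B\in\mathcal B}\frac{e(B)}{\|B\|^2}.$$

Group the merges in $\mathcal B$ by the integer $i$ for which $2^i\le\|B\|<2^{i+1}$. There are at most $\Lambda$ groups. Lemma 4, applied to the largest merge in a group, shows that the group contributes at most $2^{-i}\cdot4\Lambda\tau_j2^{i+1}=8\Lambda\tau_j$ to the sum. The decrease is thus at most $8R^{j-1}\Lambda^2\tau_j\|U\|=2R^j\Lambda\tau_j\|U\|$.

*Penalty.* For $i>j$, partition $\mathcal Q_i$ is unchanged. For $i\le j$, the only possible change is that $U$ leaves its community and joins that of $W$. By Eq. (C1), this increases $F(\mathcal Q_i)$ by at most $\Lambda\|U\|$. By Eq. (C2), the penalty increases by at most $2R^j\Lambda\tau_j\|U\|-\tau_0$.

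In total, $\Phi$ increases by at least $R^j\|U\|(d^*/4-4\Lambda\tau_j)+\tau_0$. Since the move is not improving, $d^*\le16\Lambda\tau_j$. ∎

The third operation removes weak cuts.

**Lemma 6.** Let $j\ge1$ and $\emptyset\ne S\subset C\in\mathcal Q_j$, with $\|S\|\le\|C\|/2$. If $\mathrm{Split}(C,S,j)$ is not improving, then $E(S,C-S)\ge\tau_{j-1}\|S\|$.

*Proof.* Let $c=E(S,C-S)$. Let $i\ge j$ be the highest level $\ell(u\vee v)$ over all $u\in S$ and $v\in C-S$. The edges across the cut lose a reward of at most $R^ic$. For all other edges, the merge keeps its level and does not grow, so they lose nothing.

The partitions below level $j$ are unchanged. From level $j$ upwards, the communities inside $C$ are cut along $S$, which never increases $F$. By Eq. (C1), $F(\mathcal Q_j)$ decreases by at least $2\|S\|$, and $F(\mathcal Q_i)$ decreases by at least $2$. Writing $x=\max(R^j\tau_j\|S\|,R^i\tau_i)$, the penalty decreases by at least $2x\ge x+\tau_0$.

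Since the split is not improving, $R^ic\ge x$. That is,

$$c\ge\tau_j\max\bigl(\|S\|/R^{i-j},\,K^{i-j}\bigr).$$

If $i-j\le q$, the first term gives $c\ge\tau_j\|S\|/K=\tau_{j-1}\|S\|$. Otherwise, the second term gives $c\ge\tau_jK^q\ge\tau_jN\ge\tau_{j-1}\|S\|$. ∎

When the algorithm terminates, Lemma 6 applies to $\mathrm{SparseCut}(C)$. Consequently, for all $j\ge1$ and all $S\subseteq C\in\mathcal Q_j$,

$$E(S,C-S)\ge\frac{\tau_{j-1}}\rho\min(\|S\|,\|C-S\|).\tag{C3}$$

### 3. Subset optimality

A subset may be densely linked to another community even if its own community is not. The next lemma shows that such a subset is firmly tied to its own community. We set

$$\beta=32\Lambda\rho(q+1)K^2.$$

**Lemma 7.** When the algorithm terminates, for all $j\ge1$, all distinct $C,D\in\mathcal Q_j$ and all $S\subseteq C$,

$$E(S,D)\le32\Lambda\tau_j\|S\|\|D\|+\beta\|D\|\,E(S,C-S).$$

*Proof.* We may assume that $S\ne\emptyset$. Let $c=E(S,C-S)$. For $v\in S$, consider the lowest level $i\ge j$ at which the community $A\in\mathcal Q_i$ of $v$ satisfies $\|A\cap S\|>\|A\|/2$. This level exists because $\mathcal Q_i$ is eventually the singleton partition. Let $S_i$ consist of the nodes for which the level equals $i$.

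Each $S_i$ is a disjoint union of sets $A\cap S$, with $A\in\mathcal Q_i$, $A\subseteq C$ and $\|A\|<2\|A\cap S\|$. The set $D$ is a union of other communities of $\mathcal Q_i$. Lemma 5 gives $E(A,D)\le16\Lambda\tau_i\|A\|\|D\|$, and therefore

$$E(S,D)\le32\Lambda\|D\|\sum_{i\ge j}\tau_i\|S_i\|.\tag{C4}$$

The term with $i=j$ in the sum is at most $\tau_j\|S\|$.

Now let $i>j$. Each node of $S_i$ lies in a community $A'\in\mathcal Q_{i-1}$ with $A'\subseteq C$ and $\|A'\cap S\|\le\|A'\|/2$. Summing Eq. (C3) over these communities gives $c\ge\tau_{i-2}\|S_i\|/\rho$. Hence,

$$\tau_i\|S_i\|\le\rho K^2c.$$

Let $h$ be the largest index with $S_h\ne\emptyset$. If $h=j$, we are done. Otherwise, $\tau_h\le\rho K^2c$, because $\|S_h\|\ge1$. Among the terms with $i>j$, those with $i>h-q$ sum to at most $q\rho K^2c$. Those with $i\le h-q$ sum to at most $\tau_hN/K^q\le\rho K^2c$. Substituting in Eq. (C4) gives the result. ∎

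We can now state our main theorem.

**Theorem 8.** For every graph $G$, Algorithm A.1 returns a hierarchy $(\mathcal P_\gamma)_{\gamma>0}$ such that, for all $\gamma>0$, all $S\subseteq C\in\mathcal P_\gamma$ and all $D\in\mathcal P_\gamma\setminus\{C\}$ or $D=\emptyset$,

$$E(S,C-S)\ge\frac\gamma\beta\min(\|S\|,\|C-S\|),\tag{C5}$$

$$E(S,D)\le\gamma\|S\|\|D\|+\beta\|D\|\,E(S,C-S).\tag{C6}$$

Here $\beta=\exp(O(\sqrt{\log N\log\log N}))$ as $N\to\infty$. In particular, each $\mathcal P_\gamma$ is $\gamma$-separated and subset optimal with loss $\beta N=N^{1+o(1)}$.

*Proof.* First suppose that $32\Lambda\tau_j\le\gamma<32\Lambda\tau_{j+1}$ for some $j\ge1$. Then $\gamma/\beta\le\tau_{j-1}/\rho$, so Eq. (C5) follows from Eq. (C3). Eq. (C6) follows from Lemma 7.

Otherwise, $\gamma<w_{\min}/N^2$ and the communities are the connected components. Then $E(S,D)=0$, and every proper cut of a community has weight at least $w_{\min}\ge\gamma N$. Both inequalities again hold.

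The partitions $\mathcal Q_j$ are nested. By Eq. (C3), their communities are connected, so they also refine the partition into components. The output is therefore a hierarchy.

Eq. (C5) implies $\gamma\|S\|\|C-S\|\le\beta\|C\|E(S,C-S)$. Adding Eq. (C6) and using $\|C\|+\|D\|\le N$ gives Eq. (A1) with $\alpha=\beta N$. Finally, $K\le R\exp(\sqrt{\ln N\ln R})$, while $R$, $\Lambda$, $\rho$ and $q$ are all $O(\log N)$. This gives the bound on $\beta$. ∎

## Appendix D: Bounds for two resolutions

In this appendix, we show that Theorem 1 is tight up to a constant factor. The result concerns existence, and we make no claim about running time.

**Theorem 9.** For every graph and all $\gamma_1>\gamma_2>0$, there are partitions $\mathcal P_1$ and $\mathcal P_2$ such that $\mathcal P_1$ refines $\mathcal P_2$ and each $\mathcal P_j$ is subset optimal with loss $3\sqrt N+2$ at resolution $\gamma_j$.

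*Proof.* Let $\mu=\sqrt N$, $\kappa=1+2\mu$ and $\lambda=\gamma_1/\kappa$.

If $\gamma_2\ge\lambda$, we use a partition that maximises $\mathcal H_{\gamma_2}$ at both resolutions. It is subset optimal at $\gamma_2$. Writing $c=E(S,C-S)$, it therefore satisfies $E(S,D)-\gamma_1\|S\|\|D\|\le c$ and $\gamma_1\|S\|\|C-S\|\le\kappa c$. Its loss at $\gamma_1$ is at most $1+\kappa$.

If $\gamma_2<\lambda$, we maximise $\mu\mathcal H_\lambda(\mathcal P_1)+\mathcal H_{\gamma_2}(\mathcal P_2)$ over all pairs in which $\mathcal P_1$ refines $\mathcal P_2$.

We first consider $\mathcal P_2$. Move a set $S\subseteq C\in\mathcal P_2$ elsewhere, and cut the communities of $\mathcal P_1$ along $S$. This preserves nesting and decreases $\mathcal H_\lambda(\mathcal P_1)$ by at most $E(S,C-S)$. The move therefore increases $\mathcal H_{\gamma_2}(\mathcal P_2)$ by at most $\mu E(S,C-S)$. The loss of $\mathcal P_2$ is at most $1+\mu$.

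We now consider $\mathcal P_1$. Let $S\subseteq U\in\mathcal P_1$, with $U\subseteq C\in\mathcal P_2$, and let $c=E(S,U-S)$. Moves within $C$ do not affect $\mathcal P_2$. Hence, for every other community $W\in\mathcal P_1$ inside $C$,

$$E(S,W)\le\lambda\|S\|\|W\|+c.\tag{D1}$$

Moving $S$ to an empty community similarly gives $\lambda\|S\|\|U-S\|\le c$. Summing Eq. (D1) over the at most $N-1$ choices of $W$ and adding $c$ gives $E(S,C-S)\le\lambda N\|S\|+Nc$.

Suppose instead that $W\in\mathcal P_1$ lies in a different community $D\in\mathcal P_2$. Move $S$ to $W$ in $\mathcal P_1$ and to $D$ in $\mathcal P_2$. By maximality,

$$\mu\bigl[E(S,W)-\lambda\|S\|\|W\|-c\bigr]\le\gamma_2N\|S\|+E(S,C-S)\le2\lambda N\|S\|+Nc.$$

Since $N/\mu=\mu$ and $\|W\|\ge1$, we obtain

$$E(S,W)\le\gamma_1\|S\|\|W\|+(1+\mu)c.$$

This also holds for $W\subseteq C$, by Eq. (D1), and trivially for $W=\emptyset$. Adding $\gamma_1\|S\|\|U-S\|\le\kappa c$ shows that the loss of $\mathcal P_1$ is at most $1+\mu+\kappa=3\mu+2$. ∎

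## Appendix E: Badly connected communities in average linkage

In this appendix, we show that average linkage does not attain the bound of Theorem 8.

**Theorem 10.** For arbitrarily large $n$, there are a weighted graph on $n$ nodes and a resolution $\gamma$ for which average linkage returns a community with a cut of density $O(\gamma/n^{1.1})$.

*Proof.* The graph consists of red and blue *blocks*, arranged in *units* and *pairs*.

- A block of rank $i$ is a clique on $z_i$ nodes with edges of weight $3$. Here $z_0=1$ and $z_i=7\cdot9^{i-1}$ for $i\ge1$.
- A unit of rank $0$ is a block of rank $0$. A unit of rank $i\ge1$ consists of a pair of rank $i-1$ and a block of rank $i$, and takes the colour of that block.
- A pair of rank $i$ consists of a red and a blue unit of rank $i$.

A unit of rank $i$ has $9^i$ nodes. The whole graph is a pair of rank $h\ge1$, so $n=2\cdot9^h$.

Let $b_i=(5/2)^i$, $a_0=1$ and $a_i=b_{i-1}/2$ for $i\ge1$. The two nodes in each pair of rank $0$ are linked with weight $2$. In each pair of rank $r\ge1$, each of the two blocks of rank $r$ is completely joined to all blocks of the same colour and lower rank in that pair. The edges to a block of rank $i$ have weight $a_i/z_i$. Since $b_i=2b_{i-1}+a_i$, the values of $a$ for the blocks of one colour in a pair of rank $i$ sum to $b_i$.

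Average linkage first forms the blocks, because all other edges have weight at most $2$. Suppose that the current communities are the units of rank $i$ and the blocks of higher rank. The non-zero densities are then as follows.

| Communities | $i=0$ | $i\ge1$ |
|---|---|---|
| The two units of a pair | $2$ | $\frac{14}9b_{i-1}/9^i$ |
| A unit and a block | at most $1$ | at most $\frac32b_{i-1}/9^i$ |
| Two blocks | at most $\frac1{14}$ | at most $\frac1{14}b_i/9^i$ |

A merge replaces densities by weighted averages, so the next merges form all pairs of rank $i$.

For $i<h$, the highest density is then $\frac12b_i/9^i$. It is attained between each pair and the block that completes it to a unit of rank $i+1$. We break ties in favour of these merges. This choice can be enforced by an arbitrarily small increase of the corresponding weights. All units of rank $i+1$ are formed, and the argument repeats.

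The last merge has density $\frac{14}9b_{h-1}/9^h$, and no earlier merge has lower density. At $\gamma=b_{h-1}/9^h$, the algorithm therefore returns $\{V\}$. There are $9^h$ red and $9^h$ blue nodes. The only edges between the colours lie in the $2^h$ pairs of rank $0$. The density of this cut is

$$\frac{2^{h+1}}{81^h}=5\gamma\left(\frac4{45}\right)^h.$$

Since $45/4>9^{1.1}$, this is $O(\gamma/n^{1.1})$. ∎
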